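\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}\newcommand{\T}{\mathbb T}\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}\newcommand{\A}{\mathcal A}\newcommand{\D}{\mathcal D}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ff}{\mathbf f}\newcommand{\pp}{\mathbf p}\newcommand{\qq}{\mathbf q}
\newcommand{\rr}{\mathbf r}\newcommand{\bs}{\mathbf s}

\keywords{Phase retrieval, short-time Fourier transform, LCA groups, generic windows.}
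\subjclass[2020]{43A70, 42C30, 94A20}

\begin{document}

\title[Frequency sets for phase retrieval in LCA groups]{The frequency sets that allow short-time Fourier phase retrieval in LCA groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a second countable locally compact abelian group, and let $\Gamma\subseteq\wh G$ be a set that is not relatively compact, such as an infinite uniformly discrete set. We prove that there is a window whose short-time Fourier magnitudes on $G\times\Gamma$ determine every function in $L^2(G)$, up to a global phase, if and only if $\Gamma$ lies in no coset of a proper closed subgroup. In that case a generic window works. This answers, for all infinite sets, a question of Accomazzo, Carando, Nores, Paternostro and Velazquez. If $G$ is connected or is not a Lie group, the same criterion holds with no restriction on $\Gamma$.
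\end{abstract}

\maketitle

\section{Introduction}

In ptychography and audio processing one measures the modulus of a short-time Fourier transform (STFT) on a part of the time-frequency plane and tries to recover the signal. This paper is about which parts can suffice when the window may be chosen freely.

Throughout, $G$ is a second countable locally compact abelian (LCA) group with dual $\wh G$. For $f,g\in L^2(G)$ put
$$V_gf(x,\gamma)=\int_G f(t)\overline{g(t-x)}\,\overline{\langle t,\gamma\rangle}\,dt,\qquad (x,\gamma)\in G\times\wh G.$$
Given non-empty sets $\Lambda\subseteq G$ and $\Gamma\subseteq \wh G$, we say that $(g,\Lambda,\Gamma)$ \emph{does phase retrieval} if the values of $|V_gf|$ on $\Lambda\times\Gamma$ determine every $f\in L^2(G)$ up to a constant of modulus one.

There is an obstruction that no window can avoid. Following counterexamples of Alaifari and Wellershoff for the Gaussian \cite{AW}, Grohs and Liehr \cite{GL1,GL2} showed that $(g,\R^d,\Gamma)$ never does phase retrieval if $\Gamma$ is a lattice. Accomazzo, Carando, Nores, Paternostro and Velazquez \cite[Section 5]{ACNPV} extended this to all LCA groups and all $\Gamma$ contained in a proper closed subgroup. They noted that some natural uniformly discrete sets, such as the sections of $\Q_p/\Z_p$, escape the obstruction, and they ended their paper with the following problem.

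\begin{problem}
Let $\Gamma\subseteq\wh G$ be a uniformly discrete set that generates a dense subgroup. Find a natural condition ensuring that $(g,G,\Gamma)$ does phase retrieval for some window $g$, if possible with $G\times\Gamma$ replaced by a smaller set.
\end{problem}

The closest positive results are of two kinds. For signals supported in a fixed compact set, suitable windows and uniformly discrete sets were found in \cite{GLS} for $\R^d$ and in \cite{ACNPV} for a large class of groups. For the whole of $L^2(\R^d)$ the results rest on complex analysis. Wellershoff \cite{W} proved that, for the Gaussian on $\R$, three parallel lines with rationally independent distances suffice. Square-root lattices are treated in \cite{GL3}, and de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} recently constructed uniformly discrete sets that work for Gaussians times polynomials. In the Problem, however, $\Gamma$ is prescribed and may be arbitrarily sparse, and the group need not carry any complex-analytic structure.

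We show that the known obstruction is, up to translation, the only one. Call $\Gamma$ \emph{aperiodic} if it is not contained in a coset of a proper closed subgroup of $\wh G$, that is, if $\Gamma-\Gamma$ generates a dense subgroup. Call $\Lambda\subseteq G$ \emph{determining} if no non-zero continuous function in $L^2(G)$ with compactly supported Fourier transform vanishes on $\Lambda$. Examples are $G$ itself, its countable dense subsets, and the closed discrete set $(\sqrt{\N})^d\subseteq\R^d$.

\begin{thmA}
Let $G$ be a second countable LCA group and suppose that $\Gamma\subseteq\wh G$ is not relatively compact. The following are equivalent.
\begin{enumerate}
\item[(1)] There is $g\in L^2(G)$ such that $(g,G,\Gamma)$ does phase retrieval.
\item[(2)] $\Gamma$ is aperiodic.
\item[(3)] For every determining set $\Lambda\subseteq G$, the windows $g$ such that $(g,\Lambda,\Gamma)$ does phase retrieval form a dense $G_\delta$ subset of $L^2(G)$.
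\end{enumerate}
\end{thmA}

An infinite uniformly discrete set is never relatively compact, so Theorem A solves the Problem for every infinite $\Gamma$ by a necessary and sufficient condition. For many groups the hypothesis on $\Gamma$ can be dropped.

\begin{thmB}
If $G$ is connected, or if $G$ is not a Lie group, then \emph{(1)} and \emph{(2)} are equivalent for every non-empty $\Gamma\subseteq\wh G$.
\end{thmB}

This covers the additive groups of all local fields, the adeles and the compact Vilenkin groups. On $\Q_p$, whose proper closed subgroups are $\{0\}$ and the balls $p^k\Z_p$, \emph{a window exists if and only if $\Gamma$ is unbounded}. Thus every section of $\Q_p/\Z_p$ works, and so does $\{p^{-k!}:k\in\N\}$. The only case left undecided is that of relatively compact sets when $G$ is a disconnected Lie group. There, aperiodicity is not always sufficient (Example \ref{ex:finite}).

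The proof starts from the observation that the counterexamples of \cite{GL1,GL2,ACNPV} depend linearly on the window. We show that this is forced: if good windows are not dense, then there are ambiguities which depend real-linearly on the window. To find them we perturb a window by many small pieces, placed at distant points of $\Gamma$ and at their differences, and combine a counting argument with weak compactness. We then show that aperiodicity rules out such linear families. The device of reading off separate cross-correlations from a widely disconnected support is classical \cite{CF}. Coprimality conditions on scan patterns also appear in blind ptychography on finite grids \cite{Fa}.

Section \ref{sec:prelim} fixes notation and recalls the obstruction. Section \ref{sec:tools} contains the linearization and two rigidity lemmas, from which Theorem A is deduced in Section \ref{sec:proof}. Section \ref{sec:compact} treats relatively compact sets and proves Theorem B.

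\section{Preliminaries}\label{sec:prelim}

We work on the group $H=\wh G$ and regard the elements of $G$ as characters $\xi,\eta$ of $H$. We write $T_\mu y(t)=y(t-\mu)$ and $\F\phi(\xi)=\int_H\phi\,\overline\xi$. By Plancherel's theorem,
$$|V_gf(x,\mu)|=|\F(\wh f\;T_\mu y)(-x)|,\qquad\text{where } y=\overline{\wh g}.$$
We call $y\in L^2(H)$ a \emph{mask}, and say that it is \emph{good} if the functions $|\F(fT_\mu y)|$, $\mu\in\Gamma$, determine every $f\in L^2(H)$ up to a global phase. Translating $\Gamma$ amounts to translating $y$, so we always assume that $0\in\Gamma$.

The next statement is the obstruction of \cite{GL2,ACNPV}. We include a short proof.

\begin{proposition}\label{prop:necessary}
If $\Gamma$ is not aperiodic, then no mask is good.
\end{proposition}
\begin{proof}
Choose a character $\chi\ne1$ equal to $1$ on $\Gamma$, and put $y^*(t)=\overline{y(-t)}$. For $\mu\in\Gamma$ let $I=\F(y^*T_\mu y)$. The substitution $t\mapsto\mu-t$ gives $\overline{I(\xi)}=\xi(\mu)I(\xi)$, so $I(\xi)\overline{I(\xi\overline\chi)}$ is real. Hence the two functions $(1\pm i\chi)y^*$ have the same measurements. If they agree up to a global phase, then $y$ vanishes outside a coset of $\ker\chi$, and so does each $T_\mu y$. In that case every function supported outside this coset has zero measurements.
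\end{proof}

For $a,b\in\C^2$ set
$$[a,b]=a_1\overline{b_1}-a_2\overline{b_2},\qquad B(a,b)=\operatorname{Re}[a,b],\qquad Q(a)=[a,a].$$

\begin{definition}
A \emph{pair} is an element $\ff=(f_1,f_2)$ of $L^2(H;\C^2)$. It is \emph{degenerate} if it takes its values in a complex line through $0$. It is \emph{null for} $(y,\Gamma)$ if $Q(\F(\ff\,T_\mu y))\equiv0$ for all $\mu\in\Gamma$.
\end{definition}

Thus a null pair consists of two functions with the same measurements. We use three elementary facts repeatedly.

\emph{Non-degeneracy.} If $Q(\F(v\ff))$ takes both signs for some $v\in L^2(H)$, then $\ff$ is non-degenerate. If $\ff$ is non-degenerate, then $v\mapsto\F(v\ff)(\xi)$ maps $L^2(H)$ onto $\C^2$ for every $\xi$.

\emph{Weak limits.} If $y_j\to y$ in norm and $\ff_j\to\ff$ weakly, then $\F(\ff_jT_\mu y_j)\to\F(\ff\,T_\mu y)$ pointwise. Consequently, the masks that have a null pair in a given weakly compact set form a closed set.

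\emph{Separation of supports.} If $F,F'\in L^1(H;\C^2)$ are supported in $C$ and $C'$, then $[\F F,\F F']$ and $\det(\F F,\F F')$ are Fourier transforms of integrable functions supported in $C-C'$ and $C+C'$, respectively. So if a finite sum of such terms vanishes identically and splits into groups with disjoint supports, then each group vanishes identically.

Linearity will come from the following lemma.

\begin{lemma}\label{lem:graph}
Let $W$ be a finite-dimensional real or complex vector space, with a non-degenerate symmetric bilinear form on $W\oplus W$. Suppose that the vectors $(a_l,b_l)\in W\oplus W$, $l\in\N$, are orthogonal for distinct indices, and that every tail of $(a_l)$ spans $W$. Then there is a linear map $R:W\to W$ with $b_l=Ra_l$ for all $l$, and the form vanishes on the graph of $R$.
\end{lemma}
\begin{proof}
The spans of the tails of $(a_l,b_l)$ decrease, so they stabilize at a subspace $N$. Every $(a_l,b_l)$ lies in $N^\perp$, whence $N\subseteq N^\perp$. Since $N$ projects onto the first summand, $\dim N\ge\dim W$. Therefore $N=N^\perp$, and this space is a graph containing all the vectors.
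\end{proof}

\section{Main tools: linearization and rigidity}\label{sec:tools}

In this section $\Gamma\ni0$ is countable, aperiodic and not relatively compact. In Subsections \ref{sub:baire}--\ref{sub:lin} we also assume, towards a contradiction, that \emph{the good masks are not dense in $L^2(H)$}.

\subsection{Ambiguities that persist on a ball}\label{sub:baire}

\begin{lemma}\label{lem:baire}
There are characters $\xi_+,\xi_-$, numbers $\kappa,\delta>0$, and functions $u\in L^2(H)$ and $y_0\in L^2(H)\cap L^\infty(H)$, both non-zero a.e.\ and with $\|u\|\le 1$, such that every mask $y$ with $\|y-y_0\|<2\delta$ has a null pair $\ff$ satisfying
\begin{equation}\label{eq:bad}
\|\ff\|\le1,\qquad Q(\F(u\ff)(\xi_+))\ge\kappa,\qquad Q(\F(u\ff)(\xi_-))\le-\kappa .
\end{equation}
\end{lemma}
\begin{proof}
We first discard two meagre sets of masks. One consists of those vanishing on a set of positive measure. It is a countable union of closed nowhere dense sets $\{y:m_H(C\cap\{y=0\})\ge\varepsilon\}$ with $C$ compact.

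The other is needed only if $H$ is discrete. For $t\ne t'$ choose $\mu_1,\dots,\mu_4\in\Gamma$ so that the eight points $t-\mu_j$, $t'-\mu_j$ are distinct, and put $c_j=(y(t-\mu_j),y(t'-\mu_j))^T$. Outside the zero set of a non-zero real polynomial in these eight values, the matrices $c_jc_j^*$ span the Hermitian $2\times2$ matrices. Then every null pair supported in $\{t,t'\}$ is degenerate. We discard these countably many zero sets.

Let $y$ be a remaining mask which is not good, and let $\ff$ be a null pair whose components do not agree up to a global phase. Then $\ff$ is non-degenerate: otherwise $\ff=\phi c$ with $\phi\neq0$ and $Q(c)\ne0$, which forces $\phi y=0$. If $\operatorname{span}(f_1,f_2)$ were invariant under multiplication by all characters, it would be invariant under $L^\infty(H)$, and hence equal to $L^2(C)$ for a set $C$ made of two atoms. Then $H$ would be discrete and $\ff$ supported at two points, which we have excluded. So there are $\xi$ and $u_1\in L^2(H)$ with $\int u_1\ff=0$ and $b:=\F(u_1\ff)(\xi)\ne0$.

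For $u=u_2+zu_1$ and $a=\F(u_2\ff)(\xi)$, the values of $Q(\F(u\ff))$ at the trivial character and at $\xi$ are $Q(\int u_2\ff)$ and $Q(a+zb)$. If $Q(b)\ne0$, choose $u_2$ so that the first has the sign opposite to $Q(b)$, and take $|z|$ large. If $Q(b)=0$, choose $u_2$ so that the first is positive and $[a,b]\ne0$, and then $z$ so that the second is negative. In both cases $Q(\F(u\ff))$ takes both signs.

After rescaling and perturbing, \eqref{eq:bad} holds with $\kappa$ rational, $\xi_\pm$ in a fixed countable dense set, and $u$ in a fixed countable dense subset of the unit ball consisting of a.e.\ non-zero functions. Each such choice of parameters defines a closed set of masks. By Baire's theorem one of these sets has interior, and we choose $y_0$ in that interior.
\end{proof}

\subsection{Adjoining independent elements to $\Gamma$}

Choose $\gamma_j\in\Gamma$ with $\gamma_j\to\infty$. If $m\gamma_j\to\infty$ for every $m\ge1$, put $n=\infty$. Otherwise let $n\ge2$ be the least positive integer for which this fails, and pass to a subsequence such that $n\gamma_j\to c\in H$. In both cases
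\begin{equation}\label{eq:order}
m\gamma_j\to\infty\qquad\text{whenever } m\not\equiv0\pmod n,
\end{equation}
where congruence modulo $\infty$ means equality.

For a finite set $S$ of symbols, let $H_S$ be the group $H\times\Z^S$, divided by the relations $ne=c$ $(e\in S)$ if $n<\infty$. It contains $H$ as an open subgroup, and we extend the Haar measure of $H$. The cosets of $H$ are indexed by \emph{coordinates}, one for each symbol, which are integers modulo $n$. Functions on $H$ are extended by zero.

\begin{lemma}\label{lem:transfer}
For every $y\in L^2(H_S)$ with $\|y-y_0\|<2\delta$ there is a pair $\ff$ on $H_S$, null for $(y,\Gamma\cup S)$, such that $\|\ff\|\le1$ and $\ff|_H$ satisfies \eqref{eq:bad}.
\end{lemma}
\begin{proof}
The case $S=\emptyset$ is Lemma \ref{lem:baire}. Assume the statement for $S'$, and let $S=S'\cup\{e\}$ and $H'=H_{S'}$. The masks satisfying the conclusion form a closed set, so we may assume that $y$ has compact support. Write $y=\sum_m T_{me}z_m$ with compactly supported $z_m\in L^2(H')$, where $m$ runs over finitely many pairwise incongruent integers, including $0$.

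Put $y^j=\sum_mT_{m\gamma_j}z_m\in L^2(H')$. By \eqref{eq:order}, $\|y^j-y_0\|\to\|y-y_0\|$. So for large $j$ the inductive hypothesis gives a pair $\ff^j$ for $y^j$. Along a subsequence, $T_{-m\gamma_j}\ff^j$ has a weak limit $\ff_m$ for every $m\in\Z$. If $n<\infty$ then $\ff_{m+n}=T_{-c}\ff_m$. Hence
$$\ff(t+me)=\ff_m(t),\qquad t\in H',$$
defines a function on $H_S$, and $\ff|_H$ satisfies \eqref{eq:bad}. For any finite set of incongruent $m$, \eqref{eq:order} gives
$$\sum_m\|\ff_m\|^2=\lim_j\Big\langle\ff^j,\sum_mT_{m\gamma_j}\ff_m\Big\rangle\le\Big(\sum_m\|\ff_m\|^2\Big)^{1/2},$$
so $\|\ff\|\le1$.

Write an element of $\Gamma\cup S$ as $\mu+\epsilon e$, where either $\mu\in\Gamma\cup S'$ and $\epsilon=0$, or $\mu=0$ and $\epsilon=1$. Then $\mu+\epsilon\gamma_j\in\Gamma\cup S'$, and
$$\ff^j\,T_{\mu+\epsilon\gamma_j}y^j=\sum_mT_{(m+\epsilon)\gamma_j}F^j_m,\qquad F_m^j=(T_{-(m+\epsilon)\gamma_j}\ff^j)\,T_\mu z_m .$$
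The $F^j_m$ are supported in a fixed compact set, and $\F F^j_m\to\F F_m$ pointwise, where $F_m=\ff_{m+\epsilon}T_\mu z_m$. Since $\ff^j$ is null, \eqref{eq:order} and separation of supports show that for each $d\in\Z$ and large $j$,
$$\sum_{m-m'\equiv d}\overline{\xi((m-m'-d)\gamma_j)}\;[\F F^j_m(\xi),\F F^j_{m'}(\xi)]=0\qquad(\xi\in\wh{H'}).$$
In this sum $(m-m'-d)\gamma_j\to(m-m'-d)e\in H'$. Take for $\xi$ the restriction of a character of $H_S$, pass to the limit, multiply by $\overline{\xi(de)}$ and add over the residue classes $d$. The result is $Q(\F(\ff\,T_{\mu+\epsilon e}y)(\xi))=0$.
\end{proof}

\subsection{Linearization}\label{sub:lin}

The next proposition is the main step. Its point is that a single pair $\pp$ serves for all the functions $v_l$, so that Lemma \ref{lem:graph} will apply to \eqref{eq:a}.

\begin{proposition}\label{prop:lin}
Let $(v_l)$ and $(w_l)$ be sequences in $L^2(H)$, with $v_l=w_l$ if $n=2$. There are pairs $\pp,\qq_l,\rr_l$ on $H$, with $\qq_l=\rr_l$ if $n=2$, such that $Q(\F(y_0\pp))$ takes both signs and, for $l\ne m$,
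\begin{equation}\label{eq:a}
B\big(\F(v_l\pp),\F(v_m\pp)\big)+B\big(\F(u\qq_l),\F(u\qq_m)\big)\equiv0 .
\end{equation}
Moreover, for $l\ne m$ and each $\mu\in\Gamma$, the functions $X_l=\F(\qq_lT_\mu w_l)$ and $Y_l=\F(\rr_lT_\mu v_l)$ satisfy
\begin{equation}\label{eq:b}
[X_l,Y_m]+[X_m,Y_l]\equiv0,\qquad [X_l,X_m]+[Y_m,Y_l]\equiv0 .
\end{equation}
\end{proposition}

\begin{proof}
The identities are preserved when $v_l,w_l,\qq_l,\rr_l$ are multiplied by a common positive number depending on $l$. So we may assume that $\sum_l(\|v_l\|^2+\|w_l\|^2)\le1$.

\smallskip\emph{Step 1: the mask.}
Fix $L\ge2$, and let $M$ be large in terms of $L$. Let $\Omega$ be the set of all maps $k:\{1,\dots,M\}\to\{1,\dots,L\}$. Let $S$ consist of symbols $a_i$ $(1\le i\le M)$ and $b_k$ $(k\in\Omega)$, and put
$$e_{ik}=a_i-b_k,\qquad \alpha^2=\frac{\delta^2}{M},\qquad\beta^2=\frac{\alpha^2L}{|\Omega|}\le\frac{\alpha^2}{M}.$$
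Let $E\subseteq H_S$ consist of $0$, the $-a_i$ and the $\pm e_{ik}$. Define $y=\sum_{e\in E}T_ey_e$, where $y_0$ is as before and
$$y_{-a_i}=\alpha u,\qquad y_{e_{ik}}=\beta v_{k(i)},\qquad y_{-e_{ik}}=\beta w_{k(i)} .$$
If $n=2$, every difference of two symbols equals its negative. In particular $e_{ik}=-e_{ik}$, and the last two prescriptions coincide. In all cases distinct elements of $E$ lie in distinct cosets of $H$.

Each $l\le L$ equals $k(i)$ for exactly $M|\Omega|/L$ choices of $(i,k)$, so $\|y-y_0\|^2\le2\delta^2$. Let $\ff$ be given by Lemma \ref{lem:transfer}. For $x\in H_S$ put $\ff_x=(T_{-x}\ff)|_H$, and define
$$\pp_i=\alpha^{-1}\ff_{a_i},\qquad\qq_{ik}=\beta^{-1}\ff_{-e_{ik}},\qquad\rr_{ik}=\beta^{-1}\ff_{e_{ik}} .$$
Since $\|\ff\|\le1$,
\begin{equation}\label{eq:mass}
\sum_i\|\pp_i\|^2\le\frac M{\delta^2},\qquad \frac1{|\Omega|}\sum_{i,k}\big(\|\qq_{ik}\|^2+\|\rr_{ik}\|^2\big)\le\frac{2M}{L\delta^2}.
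\end{equation}

\smallskip\emph{Step 2: the equations.}
Let $(\mu,h)$ belong to $\Gamma\times\{0\}$ or to $\{0\}\times S$. Then
$$\ff\,T_{\mu+h}y=\sum_{e\in E}T_{e+h}(\ff_{e+h}T_\mu y_e).$$
Put $Z_e=\F(\ff_{e+h}T_\mu y_e)$, so that $|Z_e|\le\|\ff_{e+h}\|\,\|y_e\|$. For each $d\in H_S$ used below, comparing coordinates shows that every difference $e-e'$ of elements of $E$ lying in $d+H$ is equal to $d$. Characters of $H$ extend to $H_S$, so separation of supports gives
\begin{equation}\label{eq:lag}
\sum_{e-e'=d}[Z_e,Z_{e'}]\equiv0\quad\text{on }\wh H .
\end{equation}

(i) Take $h=a_i$ and $d=0$. We have $Z_0=\alpha\F(y_0\pp_i)$ and $Z_{-a_i}=\alpha\F(u\ff_0)$. The terms with $e=\pm e_{jk}$ contribute at most $\beta^2$ in total. Hence
\begin{equation}\label{eq:first}
\big|Q(\F(y_0\pp_i))+Q(\F(u\ff_0))\big|\le\varepsilon_i:=\frac1M+\sum_{j\ne i}\|\ff_{a_i-a_j}\|^2 .
\end{equation}
A coset contains $a_i-a_j$ for at most two choices of $(i,j)$ with $i\neq j$, so $\sum_i\varepsilon_i\le3$.

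(ii) Take $h=b_k$ and $d=a_i-a_j$ with $i\ne j$. If $e-e'\in d+H$, then $e$ and $e'$ have the same $b$-coordinates. So $(e,e')$ is one of
$$(-a_j,-a_i),\qquad(e_{ik'},e_{jk'}),\qquad(-e_{jk'},-e_{ik'})\qquad(k'\in\Omega),$$
or, if $n=2$, the reverse of one of these. We have $Z_{-a_i}=\alpha\beta\F(u\qq_{ik})$ and $Z_{e_{ik}}=\alpha\beta\F(v_{k(i)}\pp_i)$. The main terms come from $(-a_j,-a_i)$ and $(e_{ik},e_{jk})$, together with their reverses if $n=2$.

Let $D_k\subseteq H_S$ be the set of points with non-zero $b_k$-coordinate and at most one other non-zero $b$-coordinate. Put $\rho_k=\int_{D_k}|\ff|^2$, so that $\sum_k\rho_k\le2$. In every term other than the main ones, $e+b_k$ and $e'+b_k$ lie in $D_k$. By the Cauchy--Schwarz inequality these terms contribute at most $\beta^2\rho_k$. Taking real parts in \eqref{eq:lag},
\begin{equation}\label{eq:second}
\big|B\big(\F(v_{k(i)}\pp_i),\F(v_{k(j)}\pp_j)\big)+B\big(\F(u\qq_{ik}),\F(u\qq_{jk})\big)\big|\le\frac{\rho_k}{\alpha^2}.
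\end{equation}

(iii) Take $h=0$ and $\mu\in\Gamma$. Then $Z_{-e_{ik}}=\beta^2X_{ik}$ and $Z_{e_{ik}}=\beta^2Y_{ik}$, where
$$X_{ik}=\F(\qq_{ik}T_\mu w_{k(i)}),\qquad Y_{ik}=\F(\rr_{ik}T_\mu v_{k(i)}).$$
Let $i\ne j$ and $k\ne k'$. The element $d=-e_{ik}-e_{jk'}$ has four non-zero coordinates, so each of $e$ and $e'$ must account for one $a$-coordinate and one $b$-coordinate. This leaves four terms:
\begin{equation}\label{eq:third}
[X_{ik},Y_{jk'}]+[X_{jk'},Y_{ik}]+[X_{ik'},Y_{jk}]+[X_{jk},Y_{ik'}]\equiv0 .
\end{equation}
If $n>2$, the same reasoning for $d=e_{jk'}-e_{ik}$ leaves two terms, because $1\not\equiv-1\pmod n$:
\begin{equation}\label{eq:fourth}
[X_{ik},X_{jk'}]+[Y_{jk'},Y_{ik}]\equiv0 .
\end{equation}

\smallskip\emph{Step 3: choice of indices.}
Fix a metric on $L^2(H;\C^2)$ which induces the weak topology on bounded sets. All distances in this step refer to it. By \eqref{eq:mass} and $\sum\varepsilon_i\le3$, for large $M$ at least $M/2$ indices $i$ satisfy
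\begin{equation}\label{eq:rows}
\|\pp_i\|\le2/\delta,\qquad\varepsilon_i\le\kappa/2 .
\end{equation}
Split these indices into classes within which the $\pp_i$ are at mutual distance at most $1/L$. By weak compactness, the number of classes can be bounded independently of $M$.

Choose $k\in\Omega$ uniformly at random. By Chebyshev's inequality, with probability tending to $1$ as $M\to\infty$, we have $|C\cap k^{-1}(l)|\ge|C|/L-M^{2/3}$ for every class $C$ and every $l\le L$. In that event there are, for large $M$, at least $M/(4L)$ disjoint tuples $(i_1,\dots,i_L)$, each contained in a single class and satisfying $k(i_l)=l$ for all $l$. By \eqref{eq:mass} and Markov's inequality, with probability at least $1/2$ we have $\sum_i(\|\qq_{ik}\|^2+\|\rr_{ik}\|^2)\le4M/(L\delta^2)$. Finally, $\rho_k>\alpha^2/L$ for at most $2LM/\delta^2$ of the $L^M$ maps $k$.

Hence, for large $M$, at least $L^M/4$ maps $k$ have a tuple $(i_1,\dots,i_L)$, contained in one class, such that
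\begin{equation}\label{eq:choice}
k(i_l)=l\ \ (l\le L),\qquad\sum_{l\le L}\big(\|\qq_{i_lk}\|^2+\|\rr_{i_lk}\|^2\big)\le\frac{16}{\delta^2},\qquad\frac{\rho_k}{\alpha^2}\le\frac1L .
\end{equation}
There are at most $M^L$ tuples, so one of them serves at least $L^M/(4M^L)$ maps $k$. This number tends to infinity with $M$, while the vectors $(\qq_{i_lk},\rr_{i_lk})_{l\le L}$ lie in a weakly compact set independent of $M$. So we can fix $M$, a tuple, and two maps $k\ne k'$ satisfying \eqref{eq:choice}, such that $\qq_{i_lk'}$ and $\rr_{i_lk'}$ are within distance $1/L$ of $\qq_{i_lk}$ and $\rr_{i_lk}$ for all $l\le L$.

\smallskip\emph{Step 4: the limit.}
The norm bounds in \eqref{eq:rows} and \eqref{eq:choice} do not depend on $L$. Let $L\to\infty$ along a diagonal subsequence such that, weakly and for each fixed $l$,
$$\pp_{i_l}\to\pp,\qquad\qq_{i_lk},\ \qq_{i_lk'}\to\qq_l,\qquad\rr_{i_lk},\ \rr_{i_lk'}\to\rr_l .$$
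By \eqref{eq:bad}, \eqref{eq:first} and \eqref{eq:rows}, $Q(\F(y_0\pp))$ is at most $-\kappa/2$ at $\xi_+$ and at least $\kappa/2$ at $\xi_-$. With $i=i_l$ and $j=i_m$, the limit of \eqref{eq:second} is \eqref{eq:a}. The limits of \eqref{eq:third} and \eqref{eq:fourth} give the two identities in \eqref{eq:b}. For $n=2$ these two identities coincide, since $X_l=Y_l$.
\end{proof}

\subsection{Rigidity}

This is where aperiodicity is used. We fix a subalgebra $\A\subseteq C_c(H)$ of countable dimension with the following properties:
\begin{itemize}
\item it is invariant under $T_{\pm\mu}$ for $\mu\in\Gamma$;
\item it is dense in $C_0(H)$ and in $L^2(H)$;
\item given an open cover of $H$, each element of $\A$ is a finite sum of elements of $\A$ supported in members of the cover.
\end{itemize}
Such an algebra is generated by the translates, under the countable group $\langle\Gamma\rangle$, of a countable dense family and of cut-off functions for a countable base. If $2H=\{0\}$, then all characters take the values $\pm1$, so $H$ is totally disconnected and has arbitrarily small compact open subgroups. In that case we take for $\A$ the locally constant functions of compact support.

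Let $\D$ be the $\Q(i)$-span of a basis of $\A$. It is countable, and every bounded measurable function is the a.e.\ limit of a uniformly bounded sequence in $\D$.

\begin{lemma}\label{lem:flip}
Let $(w_l)$ be a sequence in $\D$ which takes every value infinitely often, and let $\qq$ and $\rr_l$ be pairs. Suppose that for all $\mu\in\Gamma$ and $l\ne m$ the functions $X_l=\F(\qq\,T_\mu w_l)$ and $Y_l=\F(\rr_lT_\mu y_0)$ satisfy \eqref{eq:b}. Then $\qq$ is degenerate.
\end{lemma}
\begin{proof}
Assume that $\qq=(q_1,q_2)$ is non-degenerate. Put $\sigma(b_1,b_2)=(\overline{b_2},\overline{b_1})$, so that $[a,b]=\det(a,\sigma b)$ and $[\sigma a,\sigma b]=-[b,a]$. Fix $\mu$ and a character $\xi$, and evaluate $X_l,Y_l$ at $\xi$. By the first identity in \eqref{eq:b}, the vectors $(X_l,\sigma Y_l)$ are pairwise orthogonal for the non-degenerate symmetric complex bilinear form
$$\big((a,b),(a',b')\big)\mapsto\det(a,b')+\det(a',b).$$
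Lemma \ref{lem:graph} gives $\sigma Y_l=RX_l$, with $\det(a,Ra)=0$ for all $a$. So $R$ is a scalar $\theta=\theta_\mu(\xi)$. The second identity becomes $(1-|\theta|^2)[X_l,X_m]=0$, whence $|\theta|=1$. In components, for all $l,m$ and all $\mu\in\Gamma$,
\begin{equation}\label{eq:unitary}
\overline{\F\big((r_{l,2}+r_{m,1})T_\mu y_0\big)}=\theta_\mu\,\F(q_1T_\mu w_l+q_2T_\mu w_m),\qquad|\theta_\mu|\equiv1 .
\end{equation}

Let $w,w'\in L^\infty(H)$. Choose $w_{l_j}\to w$ and $w_{m_j}\to w'$ boundedly and a.e., and put $\phi_j=r_{l_j,2}+r_{m_j,1}$. By \eqref{eq:unitary} and Plancherel's theorem, for each $\mu\in\Gamma$ the sequence $\phi_jT_\mu y_0$ converges in $L^2$, and its limit has norm $\|q_1T_\mu w+q_2T_\mu w'\|$. If this limit is zero for one $\mu$, then a subsequence of $\phi_j$ tends to $0$ a.e., because $y_0\ne0$ a.e. Then the limit is zero for every $\mu$. This shows that
$$\mathcal N=\{(w,w')\in L^\infty(H)^2:\ q_1w+q_2w'=0\}$$
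is invariant under translation by $\Gamma-\Gamma$. As $\mathcal N$ is weak-star closed and $\Gamma$ is aperiodic, it is invariant under all translations.

The space $\mathcal N$ contains the non-zero element $(w,w')=(q_2,-q_1)/(1+|\qq|)$. By translation invariance and Fubini's theorem, $q_1(t)w(t')+q_2(t)w'(t')=0$ for a.e.\ $(t,t')$. Fixing a suitable $t'$ gives a linear relation between $q_1$ and $q_2$, a contradiction.
\end{proof}

When $n=2$ a second kind of linear ambiguity must be excluded.

\begin{lemma}\label{lem:straight}
Let $v\mapsto\bs_v$ be a complex-linear map from $\A$ to $L^2(H;\C^2)$. Suppose that for every $\mu\in\Gamma$ and every character $\xi$, the vectors $\F(\bs_vT_\mu v)(\xi)$, $v\in\A$, lie in a complex line $\mathcal L_{\mu,\xi}$. Then all the $\bs_v$ take their values in one complex line.
\end{lemma}
\begin{proof}
Put $K(w,v)=\int w\,\bs_v$. It suffices to show that
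\begin{equation}\label{eq:det}
\det\big(K(w,v),K(\tilde w,\tilde v)\big)=0\qquad(w,v,\tilde w,\tilde v\in\A).
\end{equation}
Polarizing the hypothesis gives
\begin{equation}\label{eq:polar}
\F\big(F_\mu(w,v)\big)(\xi)\in\mathcal L_{\mu,\xi},\qquad\text{where }F_\mu(w,v)=w\,\bs_v+(T_\mu v)\,\bs_{T_{-\mu}w}.
\end{equation}

\emph{Case 1: $2\mu\ne0$ for some $\mu\in\Gamma$.}
By multilinearity and compactness of supports, it is enough to prove \eqref{eq:det} when $w,v,\tilde w,\tilde v$ are supported in $t_1+U,\dots,t_4+U$, respectively. Here the points $t_j$ are arbitrary and $U$ is a small neighbourhood of $0$ depending on them. Put $d=t_2+\mu-t_1$ and $\tilde d=t_4+\mu-t_3$. Since $0\in\Gamma$, we can choose $\mu\in\Gamma$ with $d+\tilde d\ne0$. By symmetry we may assume that $\tilde d\ne0$.

By \eqref{eq:polar}, the determinant of $\F(F_\mu(w,v))$ and $\F(F_\mu(\tilde w,\tilde v))$ vanishes identically. It is a sum of four terms, whose inverse Fourier transforms are supported near
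$$t_1+t_3,\qquad t_1+t_3+d,\qquad t_1+t_3+\tilde d,\qquad t_1+t_3+d+\tilde d .$$
If $d\ne0$, the first point differs from the other three. Separation of supports gives $\det(\F(w\bs_v),\F(\tilde w\bs_{\tilde v}))\equiv0$, and the value at the trivial character is \eqref{eq:det}.

If $d=0$, separation gives $\det\big(\F(F_\mu(w,v))(\xi),\F(\tilde w\bs_{\tilde v})(\xi)\big)=0$ for every $\xi$. Replace $\tilde w$ by $\phi\tilde w$, where $\phi\in\A$ approximates $\xi$ uniformly on the support of $\tilde w$. With $\ell=\det(\,\cdot\,,K(\tilde w,\tilde v))$, we obtain $\ell(F_\mu(w,v))=0$ a.e., for all $w$ supported in $t_1+U$ and $v$ supported in $t_2+U$. Since $d=0$, the choice $v=T_{-\mu}w$ is allowed, and it gives $w\,\ell(\bs_{T_{-\mu}w})=0$. For general $v$, multiplying $\ell(F_\mu(w,v))=0$ by $w$ now gives $w^2\ell(\bs_v)=0$. So $w\,\ell(\bs_v)=0$, and \eqref{eq:det} follows by integration.

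\smallskip\emph{Case 2: $2\mu=0$ for all $\mu\in\Gamma$.}
By aperiodicity $2H=\{0\}$. Thus $K$ is a linear map on the locally constant, compactly supported functions $\Phi(t,t')$ on $H\times H$. Replacing $w$ by $\xi w$ in \eqref{eq:polar}, we get
$$K(\Phi+\tau\Phi)\in\mathcal L_{\mu,\xi},\qquad\text{where }\tau\Phi(t,t')=\xi(t+t'+\mu)\,\Phi(t'+\mu,t+\mu).$$
Any finitely many elements of $\A$ are invariant under some compact open subgroup $U$. By aperiodicity they are supported in $V=U+\langle\Gamma_0\rangle$ for some finite $\Gamma_0\subseteq\Gamma$ containing $0$. The functions on $(V/U)^2$ are spanned by
$$\Phi_{x,\eta}(t,t')=\eta(t)\,\mathbf 1_V(t)\,\mathbf 1_U(t+t'+x),\qquad x\in V,\ \eta\in U^\perp .$$
For $\mu\in\Gamma_0$ and $\xi\in U^\perp$ we have $\tau\Phi_{x,\eta}=(\xi\eta)(x+\mu)\,\Phi_{x,\eta}$. Therefore $K(\Phi_{x,\eta})\in\mathcal L_{\mu,\xi}$ whenever $\xi(x+\mu)=\eta(x+\mu)$.

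It remains to see that for any $(x,\eta)$ and $(x',\eta')$, a single choice of $(\mu,\xi)$ meets this condition for both. If $x\ne x'$ in $H/U$, the non-zero elements among $x,x'$ are linearly independent over $\mathbb F_2$. So we can take $\mu=0$ and prescribe $\xi(x)=\eta(x)$ and $\xi(x')=\eta'(x')$. If $x=x'$ in $H/U$, take $\xi=\eta$ and $\mu\in\Gamma_0$ with $(\eta\eta')(\mu)=(\eta\eta')(x)$. Such a $\mu$ exists: if the right-hand side is $1$ take $\mu=0$, and otherwise use that $\Gamma_0$ generates $V/U$. Hence the vectors $K(\Phi_{x,\eta})$ are pairwise collinear, which gives \eqref{eq:det}.
\end{proof}

\section{Proof of Theorem A}\label{sec:proof}

\begin{proposition}\label{prop:dense}
If $\Gamma$ is aperiodic and not relatively compact, then the good masks are dense in $L^2(H)$.
\end{proposition}
\begin{proof}
We may replace $\Gamma$ by a countable dense subset containing $0$. Suppose that the good masks are not dense, so that all of Section \ref{sec:tools} applies. Put $\mathcal V=\A+\C y_0$ and $\D'=\D+\Q(i)y_0$. If $n>2$, let $(v_l,w_l)$ take every value in $\D'\times\D$ infinitely often. If $n=2$, let $v_l=w_l$ take every value in $\D'$ infinitely often. Let $\pp,\qq_l,\rr_l$ be given by Proposition \ref{prop:lin}.

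The pair $\pp$ is non-degenerate. So for each $\xi$, every tail of the sequence $\F(v_l\pp)(\xi)$ is dense in $\C^2$. By \eqref{eq:a} and Lemma \ref{lem:graph}, there is a real-linear map $R(\xi)$ of $\C^2$ such that $\F(u\qq_l)(\xi)=R(\xi)\F(v_l\pp)(\xi)$ and $Q(R(\xi)a)=-Q(a)$. Since $u\ne0$ a.e.\ and $\D'$ spans $\mathcal V$ over $\R$, the formula
\begin{equation}\label{eq:family}
\F(u\,\qq(v))(\xi)=R(\xi)\,\F(v\pp)(\xi)
\end{equation}
defines a real-linear map $\qq:\mathcal V\to L^2(H;\C^2)$ with $\qq(v_l)=\qq_l$. The function $Q(\F(u\,\qq(y_0)))=-Q(\F(y_0\pp))$ takes both signs, so
\begin{equation}\label{eq:nondeg}
\qq(y_0)\ \text{is non-degenerate.}
\end{equation}

If $n>2$, Lemma \ref{lem:flip}, applied to the indices $l$ with $v_l=y_0$, contradicts \eqref{eq:nondeg}.

Let $n=2$. For $\mu\in\Gamma$ and a character $\xi$, put $P(v)=\F(\qq(v)T_\mu v)(\xi)$. By \eqref{eq:b}, $B(P(v),P(v'))=0$ for all $v,v'\in\D'$. This includes $v=v'$, because values are repeated. The identity extends to $\mathcal V$ by continuity on finite-dimensional subspaces. So $B$ vanishes on the real span $N_{\mu,\xi}$ of $P(\mathcal V)$, and therefore $\dim_\R N_{\mu,\xi}\le2$.

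Write $\qq=\qq^++\qq^-$, where $\qq^\pm(v)=\frac12(\qq(v)\mp i\qq(iv))$ are the complex-linear and conjugate-linear parts. For $z\in\C$,
$$P(zv)=z^2\F(\qq^+(v)T_\mu v)(\xi)+|z|^2\F(\qq^-(v)T_\mu v)(\xi).$$
Varying $z$ shows that both summands lie in $N_{\mu,\xi}$. Polarizing the second, we obtain for all $v,w\in\mathcal V$ and $z\in\C$
\begin{gather}
z\,\F(\qq^+(v)T_\mu v)(\xi)\in N_{\mu,\xi},\label{eq:plus}\\
z\,\F(\qq^-(y_0)T_\mu w)(\xi)+\overline z\,\F(\qq^-(w)T_\mu y_0)(\xi)\in N_{\mu,\xi}.\label{eq:minus}
\end{gather}

Suppose first that $\qq^+(y_0)=0$. Write the vector in \eqref{eq:minus} as $zX_w+\overline zY_w$. Applying $B$ to two such vectors gives
$$\operatorname{Re}\Big(zz'\big([X_w,Y_{w'}]+[X_{w'},Y_w]\big)+z\overline{z'}\big([X_w,X_{w'}]+[Y_{w'},Y_w]\big)\Big)=0$$
for all $z,z'\in\C$. Both coefficients vanish, so the identities \eqref{eq:b} hold for these $X$ and $Y$. By Lemma \ref{lem:flip}, $\qq(y_0)=\qq^-(y_0)$ is degenerate, contrary to \eqref{eq:nondeg}.

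Suppose now that $\qq^+(y_0)\ne0$. The space $N_{\mu,\xi}$ contains at most one complex line. So by \eqref{eq:plus} and Lemma \ref{lem:straight}, the pairs $\qq^+(v)$, $v\in\A$, take their values in a complex line $\mathcal L$. The same is true of $\qq^+(y_0)$, because \eqref{eq:family} shows that $v\mapsto\F(u\,\qq^+(v))(\xi)$ is $L^2$-continuous for each $\xi$. Choose $\xi$ with $\F(y_0\,\qq^+(y_0))(\xi)\ne0$. Then $N_{0,\xi}=\mathcal L$ by \eqref{eq:plus}. Taking $z=1$ and $z=i$ in \eqref{eq:minus} gives $\F(w\,\qq^-(y_0))(\xi)\in\mathcal L$ for all $w\in\A$. Thus $\qq^-(y_0)$ also takes its values in $\mathcal L$, which again contradicts \eqref{eq:nondeg}.
\end{proof}

\begin{proof}[Proof of Theorem A]
The implication (3)$\Rightarrow$(1) is clear, and (1)$\Rightarrow$(2) is Proposition \ref{prop:necessary}. Assume (2), and let $\Lambda$ be determining. For $\phi\in L^2(H)$ and $\kappa>0$, let $\mathcal B_\Lambda(\phi,\kappa)$ be the set of masks $y$ for which there is a pair $\ff$ with
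$$\|\ff\|\le1,\qquad\Big|Q\Big(\int\phi\,\ff\Big)\Big|\ge\kappa,\qquad Q(\F(\ff\,T_\mu y))=0\ \text{ on }-\Lambda\ \text{ for all }\mu\in\Gamma .$$
These sets are closed, by weak compactness. Two functions $f_1,f_2$ agree up to a global phase exactly when $|\int\phi f_1|=|\int\phi f_2|$ for all $\phi$. So the masks for which phase retrieval on $\Lambda\times\Gamma$ fails form a countable union of sets $\mathcal B_\Lambda(\phi,\kappa)$. By Baire's theorem, it remains to show that each has empty interior.

If $y\in C_c(H)$, then $Q(\F(\ff\,T_\mu y))$ is the Fourier transform of a continuous function of compact support. If it vanishes on $-\Lambda$, it therefore vanishes identically. Hence $\mathcal B_\Lambda(\phi,\kappa)\cap C_c(H)\subseteq\mathcal B_G(\phi,\kappa)$. If $\mathcal B_\Lambda(\phi,\kappa)$ contained a ball, so would the closed set $\mathcal B_G(\phi,\kappa)$. This is impossible by Proposition \ref{prop:dense}.
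\end{proof}

\section{Relatively compact sets and limitations}\label{sec:compact}

To prove Theorem B we only have to add the groups $\R^a\times\T^b$. For these we use the reflection argument that Wellershoff \cite{W} applied to three lines in the plane.

\begin{proof}[Proof of Theorem B]
By Proposition \ref{prop:necessary} and Theorem A, we need only find a good mask when $\Gamma$ is aperiodic and relatively compact. Then $\overline\Gamma$ and a compact neighbourhood of $0$ generate an open dense subgroup, so $H$ is compactly generated. Such a group has the form $\R^a\times\Z^b\times C$ with $C$ compact \cite[Theorem 9.8]{HR}. Thus $G\simeq\R^a\times\T^b\times\wh C$ is a Lie group. By hypothesis it is connected, so $H=\R^a\times\Z^b\subseteq\R^d$, where $d=a+b$.

Let $y(t)=e^{-\pi|t|^2}$ and let $\ff\ne0$ be a null pair. The entire functions
$$F_j(z)=\int_Hf_j(t)y(t)e^{-2\pi it\cdot z}\,dt,\qquad z\in\C^d,\quad j=1,2,$$
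satisfy $\F(f_jT_\mu y)(x)=e^{-\pi|\mu|^2}F_j(x+i\mu)$. Since $0\in\Gamma$, neither is identically zero. Put $\Psi=F_1/F_2$ and $\Psi^*(z)=\overline{\Psi(\overline z)}$. By the identity theorem, $|F_1|=|F_2|$ on $\R^d+i\mu$ if and only if $\Psi(z+2i\mu)\Psi^*(z)\equiv1$. As this holds for $\mu=0$, it is equivalent to $\Psi(z+2i\mu)\equiv\Psi(z)$. The $\mu\in H$ with this property form a closed subgroup containing $\Gamma$. So $\ff$ is null for $(y,H)$, that is,
$$\int_H[\ff(t+s),\ff(t)]\,y(t+s-\mu)\,y(t-\mu)\,dt=0\qquad(s,\mu\in H).$$
For fixed $s$, this is the convolution of the integrable function $[\ff(\cdot+s),\ff]$ with a Gaussian. The Fourier transform of that Gaussian is real analytic and non-zero, so it is non-zero on a dense set. Hence $[\ff(t'),\ff(t)]=0$ for a.e.\ $(t,t')$, which means that $f_1$ and $f_2$ agree up to a global phase.
\end{proof}

For disconnected Lie groups the criterion can fail.

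\begin{example}\label{ex:finite}
Let $G=\T\times\Z/5\Z$, so that $H=\Z\times\Z/5\Z$, and let $\Gamma=\{(0,0),(1,0),(0,1)\}$. This set is aperiodic. For any mask, the measurements of a function supported in $\{0\}\times\Z/5\Z$ reduce to the moduli of $15$ linear functionals on $\C^5$. Conca, Edidin, Hering and Vinzant \cite{CEHV} proved that phase retrieval in $\C^N$ requires at least $4N-4$ functionals when $N=2^k+1$. For $N=5$ this number is $16$, so no mask is good.
\end{example}

This obstruction comes from counting measurements, and it disappears once $\Gamma$ has four points. The proof of Theorem A needs elements of $\Gamma$ that tend to infinity, so it does not settle the following.

\begin{question}
Let $G$ be a disconnected abelian Lie group, and let $\Gamma\subseteq\wh G$ be a relatively compact aperiodic set with at least four elements. Is there a window $g$ such that $(g,G,\Gamma)$ does phase retrieval?
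\end{question}

\end{document}
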